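\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\p}{\mathsf p}
\newcommand{\dd}{\mathsf d}
\newcommand{\q}{\mathfrak q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{conditionG}{Condition (G)}
\numberwithin{equation}{section}

\begin{document}
\title{Lipschitz regularity without growth from above for multidimensional autonomous functionals that are Borel in the state variable}
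\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(u)=\int_\Omega L(u,|\nabla u|)\,dx$, where $\Omega\subset\R^N$ and $u$ takes values in a compact interval. The Lagrangian $L(s,r)\ge0$ is only Borel in $s$; in $r$ it is convex, nondecreasing, uniformly superlinear and bounded near $r=0$. For real valued $L$ we prove that every local minimizer is locally Lipschitz under one further assumption, Condition (G), which sets no limit on the growth of $L$ from above and involves neither differentiability nor ellipticity. Condition (G) holds if $L$ satisfies a uniform $\nabla_2$ condition; if $L$ is comparable to some function $\varphi(r)\ge r^p$, $p>1$; or if $L=\Psi(s)\varphi(r)+W(s)$, with $\varphi$ any convex superlinear function and $\Psi$, $1/\Psi$, $W$ bounded. For extended valued Lagrangians, lower semicontinuous in $r$ and satisfying (G), the conclusion holds at the points whose distance from $\partial\Omega$ exceeds a fixed multiple of the minimal time of the associated one-dimensional problem. An example shows that this restriction is necessary, up to the value of the multiple.
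\end{abstract}

\noindent\textbf{Keywords.} Regularity, Lipschitz, Du Bois-Reymond, radial convexity, extended valued, minimizing sequence.

\section{Introduction}
This paper is about the scalar autonomous functional
\[F(u)=\int_\Omega L(u(x),|\nabla u(x)|)\,dx,\qquad u(x)\in\Sc,\]
where $\Omega\subset\R^N$ is open, $N\ge2$, and the state constraint $\Sc\subset\R$ is a compact interval. We call $s$ the \emph{state} variable and $r$ the \emph{velocity} variable of $L(s,r)$.

In one dimension, autonomy replaces almost every other hypothesis. The minimizers of a superlinear, locally bounded Borel Lagrangian are Lipschitz \cite{CV,AAB,DMF}, and the Lavrentiev gap does not occur under still weaker conditions \cite{ASC,M1}. Mariconda \cite{M2} isolates the mechanism for radially convex, extended valued Lagrangians with state constraints. One slows the trajectory down where it is fast and recovers the delay elsewhere. The cost is governed by the \emph{Du Bois-Reymond function} $P=L-rL_r$, and neither regularity in the state variable nor growth from above plays a role. An example of Alberti in \cite{M1,M2} shows what can go wrong when $L$ is extended valued: there may be no time to recover the delay.

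In several variables the absence of the gap is known in considerable generality \cite{Bo,BBCLM,BT}. The literature on interior Lipschitz regularity splits into two parts.
\begin{itemize}
\item Very fast or very slow growth is allowed in \cite{MP,EPT}; see also \cite{Ok}, where no upper bound on the second derivative is required. These results concern Lagrangians that do not depend on the state variable.
\item A discontinuity in the state variable is allowed in the theory of free boundaries, for Lagrangians of power type. We mention \cite{ACF,DK} for $r^p$ plus a step function of $s$, and \cite{CKS} for the Lagrangian equal to $r^p$ if $s>0$ and to $r^q$ if $s<0$. The Lipschitz regularity for the latter was obtained very recently in \cite{Trans}, by means of $P$-functions; this is the closest result to ours that we know of.
\end{itemize}
A comparison with \cite{M2} suggests three questions.
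\begin{enumerate}
\item Is $P$ locally bounded from below along a multidimensional minimizer, when $L$ is only Borel in the state variable?
\item Can one at the same time do without growth from above, differentiability and ellipticity?
\item What is the effect of Alberti's obstruction in several variables?
\end{enumerate}
Theorem~\ref{thm:main} answers them for Lagrangians that satisfy the Basic Assumptions of \S~\ref{sec:basic} and Condition (G). The latter asks that $L$ be not too close to a linear function along \emph{some} sequence of energy levels. It covers $r^{p(s)}$ with $p$ Borel, possibly unbounded, and $\inf p>1$. It also covers $\Psi(s)\varphi(r)+W(s)$, with $\Psi,1/\Psi,W$ bounded, for \emph{every} convex superlinear $\varphi$. In this class the answer to Questions 1 and 2 is positive for real valued $L$. As for Question 3, the obstruction is confined to a neighborhood of $\partial\Omega$ whose width is proportional to the one-dimensional minimal time. We do not know whether (G) can be dropped.

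The proof starts from an integral inequality for $E=-P$ that contains no derivative of $L$ in $s$ and no second derivative in $r$. In the absence of ellipticity, this inequality controls $E$ only along the gradient lines of $u$, so the De Giorgi--Moser method does not apply. We show that, where $E$ is large, the gradient lines are almost transport rays of a $1$-Lipschitz function. A Hardy inequality along the rays then replaces the Sobolev inequality. The weights are built from the Lorentzian interval, which is affine along rays, and the iteration closes because rays do not branch.

Several ingredients are borrowed. Maximum principles for $E$, when $L$ is smooth, go back to \cite{PP,Mo}; for their two-point form see \cite{AX}. Identity \eqref{eq:geom} is classical, see for instance \cite{SZ}. Parametrizations at constant energy are used for discontinuous Lagrangians in \cite{Da}. The geometry of transport rays is familiar from \cite{EG}, weighted energy estimates from \cite{Ag}, and Lemma~\ref{lem:cones} is an argument of Alexandrov--Bakelman--Pucci type.

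\section{Notation and Basic Assumptions}\label{sec:basic}
\subsection{Basic Assumptions}
\begin{basicass}
The function $L:\Sc\times[0,+\infty[\to[0,+\infty]$ is Borel and:
\begin{itemize}
\item $L(s,\cdot)$ is convex, nondecreasing and lower semicontinuous for all $s\in\Sc$;
\item there are $r_0,M>0$ such that $L(s,r_0)\le M$ for all $s\in\Sc$;
\item $L(s,r)/r\to+\infty$ as $r\to+\infty$, uniformly in $s\in\Sc$.
\end{itemize}
\end{basicass}
We write $W(s)=L(s,0)$ and $\Lambda=L-W$. The letter $C$ denotes constants that may change from line to line; in \S\S~\ref{sec:smooth}--\ref{sec:iter} they depend only on $N$. We set $B_\rho=B(0,\rho)$.

\begin{definition}
A function $u\in W^{1,1}_{\rm loc}(\Omega;\Sc)$ is a \textbf{local minimizer} if, on every ball $B\Subset\Omega$, its energy is finite and does not exceed that of any $\Sc$-valued function in $u+W^{1,1}_0(B)$.
\end{definition}
A bounded local minimizer of an unconstrained problem is one in this sense, for any $\Sc$ containing its range.

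\subsection{Condition (G)}
For $c>0$ we set
\[\p(s,c)=\inf_{r>0}\frac{\Lambda(s,r)+c}{r},\]
and we denote by $\overline r(s,c)$ the largest $r$ at which the infimum is attained. This is the speed of a one-dimensional trajectory along which the Du Bois-Reymond function of $\Lambda$ equals $-c$. The function $\p(s,\cdot)$ is concave and nondecreasing, it is at most $(M+c)/r_0$, and it tends to $+\infty$ uniformly in $s$. Moreover
\begin{equation}\label{eq:dual}\Lambda(s,r)=\sup_{c>0}\,\big(\p(s,c)\,r-c\big).\end{equation}
Let
\[\ell(c)=\frac1c\int_\Sc\p(s,c)\,ds,\qquad \kappa(c)=\inf_{s\in\Sc}\frac{\p(s,2c)}{\p(s,c)}-1\in[0,1].\]
As $c\to+\infty$, $\ell(c)$ decreases to the \textbf{minimal time}
\[\ell_\infty=\int_\Sc\frac{ds}{\sup\{r:\,L(s,r)<+\infty\}},\]
which is zero if $L$ is real valued.

\begin{conditionG}
$\displaystyle\limsup_{c\to+\infty}\ \kappa(c)^4\left(\ell(c)^{-1/3}+\log c\right)=+\infty$.
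\end{conditionG}

\begin{proposition}\label{prop:G}
Under the Basic Assumptions, each of the following implies (G).
\begin{itemize}
\item[a)] There are $a\ge2$ and $C$ such that $L(s,ar)\ge2aL(s,r)-C$ for all $s,r$.
\item[b)] $\varphi(r)-C\le L(s,r)\le C\varphi(Cr)+C$, where $\varphi(r)\ge r^p$ for some $p>1$.
\item[c)] $\Lambda(s,r)=\Psi(s)\varphi(\Theta(s)r)$, where $\varphi$ is convex and superlinear, and $1/C\le\Psi,\Theta\le C$.
\end{itemize}
\end{proposition}
\begin{proof}
By concavity, if $a'\ge 2$ and $\p(s,a'c)\ge2\p(s,c)$ for all $s$, then $\kappa(c)\ge1/a'$. In case a) this holds with $a'=3a$ for all large $c$.

Let $\p_\varphi(c)=\inf_r(\varphi(r)+c)/r$. In case b), with $C\geq1$, we have $\p_\varphi(c)/2\le\p(s,c)\le2C^2\p_\varphi(c)$ for large $c$, and $\p_\varphi(c)\ge c^{1-1/p}$. Hence, if $(a')^{1-1/p}>8C^2$, there are arbitrarily large $c$ with $\p_\varphi(a'c)\ge8C^2\p_\varphi(c)$. For these, $\kappa(c)\ge1/a'$.

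In case c), $\p(s,c)=\Psi\Theta\,\p_\varphi(c/\Psi)$. With $t=2Cc$ we obtain $t\p_\varphi'(t)/\p_\varphi(t)\le C'\kappa(c)$ and $\ell(c)\le C'\p_\varphi(t)/t$. Suppose that (G) fails. Then $\kappa(c)\to0$, so $\p_\varphi(t)=O(\sqrt t)$. Also $\kappa=O(\ell^{1/12})$, so $\p_\varphi'/\p_\varphi=O(t^{-1-1/24})$. Thus $\p_\varphi$ is bounded, which contradicts superlinearity.
\end{proof}

\section{Lipschitz regularity of minimizers and of minimizing sequences}
\begin{theorem}[\textbf{Lipschitz regularity}]\label{thm:main}
Suppose that $L$ satisfies the Basic Assumptions and Condition (G). Let $u$ be a local minimizer, and let $B(x_*,\rho)\Subset\Omega$ with $\rho>200\,\ell_\infty$. Then there is $c>0$ such that
\begin{equation}\label{eq:main}|\nabla u|\le\overline r(u,c)\qquad\text{a.e. in }B(x_*,\rho/10).\end{equation}
In particular $|\nabla u|$ and $L(u,|\nabla u|)$ are essentially bounded on $B(x_*,\rho/10)$. These bounds and $c$ depend only on $N$, $\Lambda$, $M$, $\rho$ and an upper bound for the energy of $u$ on $B(x_*,\rho)$.
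\end{theorem}
\begin{remark}
If $L(s,\cdot)$ is differentiable, \eqref{eq:main} says that $P(u,|\nabla u|)\ge W(u)-c$. The boundedness assertion follows from \eqref{eq:main} and superlinearity, because $\Lambda(s,\overline r)/\overline r\le(M+c)/r_0$.
\end{remark}
\begin{corollary}[\textbf{Real valued case}]\label{cor:real}
Suppose that $L$ is real valued and satisfies the Basic Assumptions and (G). Then:
\begin{enumerate}
\item Every local minimizer is locally Lipschitz in $\Omega$.
\item Let $\Omega$ be bounded, $u_0\in W^{1,1}(\Omega;\Sc)$ and $F(u_0)<+\infty$. The problem of minimizing $F$ among the $\Sc$-valued functions of $u_0+W^{1,1}_0(\Omega)$ has a minimizing sequence that is locally equi-Lipschitz in $\Omega$.
\end{enumerate}
\end{corollary}
Claim 1 is immediate, since $\ell_\infty=0$. Claim 2, in which minimizers need not exist, is proved at the end of \S~\ref{sec:approx}.

\section{Proof of the main result}
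\subsection{The a priori estimate}\label{sec:smooth}
Until \S~\ref{sec:approx} we assume that $L\ge0$ is smooth on $\R\times[0,+\infty[$, with $L_r(s,0)=0$ and $\inf L_{rr}>0$. For $\mu>0$ let $r_\mu(s)>0$ be the solution of $rL_r-L=\mu$, and let
\[\pi_\mu(s)=L_r(s,r_\mu(s))=\min_{r>0}\frac{L(s,r)+\mu}{r}.\]
Then $\partial_\mu\pi_\mu=1/r_\mu\le\pi_\mu/\mu$, and $\pi_\mu/\mu$ is nonincreasing in $\mu$.

Let $J$ be a compact interval and $v\in C^3(B_{10};J)$. We write $r=|\nabla v|$ and, where $r>0$, $\nu=\nabla v/r$. We assume that $\dv(L_r\nu)=L_s+g$ on $\{r>0\}$ and that, for some $c_*,\mathcal F>0$ and $0<\gamma\le1$,
\begin{equation}\label{eq:data}
\int_J\frac{ds}{r_{c_*}(s)}\le\frac1{10},\qquad\int_{B_{10}}(L(v,r)+c_*)\le\mathcal F,\qquad|g|\le\gamma\,\pi_{c_*}(v).
\end{equation}
Along $v$ we set
\[Q=rL_r,\qquad E=Q-L,\qquad m_\mu(A)=\int_{A\cap\{E>\mu\}}Q\,dx.\]

\begin{proposition}\label{prop:apriori}
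There are $C_0=C_0(N,\mathcal F,c_*)$ and $C_1=C_1(N)$ with the following property. Let $c_0\ge\max\{c_*,C_0\}$, $\omega\ge1$ and $\ell>0$ satisfy
\begin{gather}
r_\mu\pi_\mu\le\omega\mu\ \text{ on $J$ for }c_0\le\mu\le4c_0,\qquad\int_J\pi_{c_0}\le\ell c_0,\label{eq:omega}\\
\ell^{-1/3}+\log(c_0/C_0)\ge C_1\omega^4.\label{eq:small}
\end{gather}
If $\gamma\le\exp(-C_1\omega^4)$, then $m_{3c_0}(B_1)\le c_0\gamma^{1/12}$.
\end{proposition}

For $\mu\ge c_*$ we reparametrize the state variable by setting
\[\psi_\mu(s)=-\int_s^{\max J}\frac{ds'}{r_\mu(s')},\qquad U_\mu=\psi_\mu(v),\qquad\lambda_\mu=|\nabla U_\mu|=\frac r{r_\mu(v)}.\]
Thus $-1/10\le U_\mu\le0$, $U_\mu$ increases with $\mu$, and $|U_\mu(x)-U_\mu(z)|$ decreases with $\mu$. Also $\{E>\mu\}=\{\lambda_\mu>1\}$, and on this set
\begin{equation}\label{eq:elem}
\mu\lambda_\mu\le r\pi_\mu\le L+\mu\le Q,\qquad 1\le Q/E\le r\pi_\mu/\mu,\qquad r|g|\le\gamma\,r\pi_\mu.
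\end{equation}
Let $R_\mu=L+\mu-r\pi_\mu$ on $\{E>\mu\}$, and $R_\mu=0$ elsewhere. On $\{E>\mu\}$ we have $R_\mu=\int_\mu^E(\lambda_{\mu'}-1)\,d\mu'$. Hence $R_\mu$ decreases with $\mu$ and
\begin{equation}\label{eq:R}0\le R_\mu\le(E-\mu)^+(\lambda_\mu-1).\end{equation}

\subsection{A fundamental Lemma}
On $\{r>0\}$ let $H=\dv\nu$, $\nabla_\tau=\nabla-\nu\,\partial_\nu$, $\Delta_\tau\eta=\Delta\eta-D^2\eta(\nu,\nu)$ and $\mathbf k=\partial_\nu\nu=\nabla_\tau r/r$. Since $\partial_\nu E=r(\partial_\nu (L_r)-L_s)$, the equation gives
\begin{equation}\label{eq:DBR}\partial_\nu E=-QH+rg.\end{equation}
This is the multidimensional Du Bois-Reymond equation. It implies
\begin{equation}\label{eq:div}
\big|\dv\big((E-\mu)^+\nu\big)\big|\le(L+\mu)(|H|+1)\,\mathbf 1_{\{E>\mu\}}\qquad(\mu\ge c_*).
\end{equation}
Moreover $\mathbf k\cdot\nabla E=r^2L_{rr}|\mathbf k|^2\ge0$, and
\begin{equation}\label{eq:geom}\dv(\mathbf k-H\nu)=\tr\big((D\nu)^2\big)-H^2\ge H^2/N-H^2,\end{equation}
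because $\tr((D\nu)^2)$ is the sum of the squared principal curvatures of the level set.

\begin{lemma}\label{lem:fund}
Let $h\ge0$ and $0\le\chi\in C^2_c(B_{10})$. Let $\Ec\ge c_*$ solve $\Ec'(s)=h\,\pi_{\Ec(s)}(s)$ on an interval containing $v(\supp\chi)$. Set $G=(E-\Ec(v))^+$, $R=R_{\Ec(v)}$ and $D=\{G>0\}$. Then
\begin{equation}\label{eq:fund}
\int_D\chi^2\big(Q(H+h)^2+Gh^2\big)\le C\int_D\frac{G^2}E\,b^2+C\mathcal R,
\end{equation}
where $b=\partial_\nu\chi+h\chi/N$ and
\[\mathcal R=\int_DR\,\big(h^2\chi^2+|\nabla\chi|^2+\chi|D^2\chi|\big)+\gamma^2\int_D\chi^2Q.\]
\end{lemma}
\begin{proof}
Write $\eta=\chi^2$, $\widetilde H=H+h$ and $\overline\pi=\pi_{\Ec(v)}(v)$. The functions $G$ and $R$ are Lipschitz on $\supp\chi$ and vanish near $\{r=0\}$. On $D$ we have $Q=r\overline\pi+R+G$ and, by \eqref{eq:DBR},
\begin{equation}\label{eq:Gnu}\partial_\nu G=-QH-r\overline\pi h+rg=-Q\widetilde H+(G+R)h+rg.\end{equation}
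We integrate the divergence of $\eta G(\mathbf k-\widetilde H\nu)$. Using \eqref{eq:geom}, \eqref{eq:Gnu} and $\mathbf k\cdot\nabla G\ge0$ we obtain
\[\int_D\eta\Big(r\overline\pi\widetilde H^2+RH\widetilde H+\frac{GH^2}N\Big)\le\int_D\big(G\widetilde H\,\partial_\nu\eta-G\,\mathbf k\cdot\nabla\eta+\eta\,rg\widetilde H\big).\]
On $D$ we have $\nabla_\tau R=(R+G)\mathbf k$ and $\dv\nabla_\tau\eta=\Delta_\tau\eta-H\partial_\nu\eta-\mathbf k\cdot\nabla\eta$. Integrating the divergence of $R\nabla_\tau\eta$ therefore gives
\[-\int_DG\,\mathbf k\cdot\nabla\eta=\int_DR\,(\Delta_\tau\eta-H\partial_\nu\eta).\]
Since $\partial_\nu\eta=2\chi b-2h\eta/N$ and $H^2+2h\widetilde H=\widetilde H^2+h^2$, it follows that
\[\frac1N\int_D\eta\,(Q\widetilde H^2+Gh^2)\le\int_D\Big(2\chi bG\widetilde H+R\big(\eta h\widetilde H+\Delta_\tau\eta-(\widetilde H-h)\partial_\nu\eta\big)+\eta\,rg\widetilde H\Big).\]
We conclude by Young's inequality, as $R\le Q$, $E\le Q$ and $r|g|\le\gamma Q$.
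\end{proof}
Taking $h=0$ we get, for $\mu\ge c_*$, $\rho\le1$ and $A+B_\rho\subset B_9$,
\begin{equation}\label{eq:cacc}\int_{A\cap\{E>\mu\}}Q\,(H^2+1)\le C\rho^{-2}\,m_\mu(A+B_\rho).\end{equation}

\subsection{From integral bounds to pointwise bounds}
\begin{lemma}\label{lem:cones}
Let $\Ec\in C^1(J)$ with $\Ec\ge c_*$, and let $\psi'(s)=1/r_{\Ec(s)}(s)$, $U=\psi(v)$, $\Gamma=(|\nabla U|-1)^+$. Suppose that $x_1,x_2\in B_8$, $y>0$ and
\[U(x_2)-U(x_1)\ge|x_2-x_1|+4y.\]
Let $I\subset J$ be a closed interval containing $v(x_1)$ such that $|\Ec'|\le h\pi_{\Ec}$ on $I$ and $\Ec'=0$ outside $I$. Then
\[y^{N+1}\le C(1+h)^N\int_{B^*}\Gamma+C\int_{B(x_1,1)\cap\{v\notin I\}}\Gamma,\qquad B^*=\overline B\big(x_1,|\psi(I)|+3y\big).\]
\end{lemma}
\begin{proof}
Let $U^+(z)=\max_q(U(q)-|q-z|)$ and $U^-(z)=\min_q(U(q)+|q-z|)$, where $q$ ranges over $\overline B_9$. On $B(x_1,y)$ we have $U^+\ge U(x_1)+3y$ and $U^-\le U(x_1)+y$. Hence $U^+-U\ge y$ on half of this ball, or $U-U^-\ge y$ on half of it. Suppose that the first case occurs.

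\emph{i) Contact points.} Let $z\in B(x_1,y)$ be a point of differentiability of $U^+$ with $U^+(z)-U(z)\ge y$, and let $q$ be the maximizer nearest to $z$. Then $0<|q-z|\le1/10$, and $e=(q-z)/|q-z|$ satisfies $e=\nabla U^+(z)=\nabla U(q)$ and $D^2U(q)(e,e)\le0$. So at $q$ we have $E=\Ec(v)$ and $\partial_\nu(E-\Ec(v))\le0$. By \eqref{eq:DBR},
\[\Delta_\tau U(q)=H(q)\ge-h_0,\]
where $h_0=1+h$ if $v(q)\in I$, and $h_0=1$ otherwise. Let $A$ be a Borel set of such points $z$, with $|A|\ge y^N/C$, on which the same alternative holds.

Put $z_t=z+te$ for $0<t<|q-z|$. Then $U^+(z_t)=U^+(z)+t$, and $(U^+-U)(z_t)$ is positive, starts from a value at least $y$ and tends to $0$. Let $Z$ be the set of the points $z_t$, $z\in A$, at which $U^+-U\le y$. We have
\begin{equation}\label{eq:ray}y\le\int_0^{|q-z|}(\Gamma\mathbf 1_Z)(z_t)\,dt.\end{equation}

\emph{ii) Change of variables.} Fix $t$. At $z_t$ the function $U^+$ is touched from below by $U(q)-|\cdot-q|$ and from above by $U^+(z)+|\cdot-z|$. Hence the set of the points $z_t$ is a countable union of sets on which the map $z_t\mapsto z=z_t-t\nabla U^+(z_t)$ is Lipschitz. On $\{U^+>U\}$ the function $U^+$ is locally semiconvex, so it has a Hessian $X$ at almost every $z_t$. We have $X\le{\rm Id}/t$ and $X(e,e)=0$. Also $X\ge D^2U(q)$, since $U(\cdot+q-z_t)-|q-z_t|$ touches $U^+$ from below at $z_t$. Thus $\tr X\ge-h_0$ and $0\le\det({\rm Id}-tX)\le(1+h_0)^N$. Integrating \eqref{eq:ray} over $A$ and using the area formula, we get
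\[y\,|A|\le(1+h_0)^N\int_Z\Gamma.\]

\emph{iii) Location of $Z$.} If $z'\in Z$, or if $z'=q$, then
\begin{equation}\label{eq:loc}|z'-x_1|\le|U(z')-U(x_1)|+3y.\end{equation}
So $Z\cap\{v\in I\}\subset B^*$, and $Z\subset B^*$ in the alternative $v(q)\in I$. The conclusion follows.

For $U^-$, Steps \emph{i)} and \emph{ii)} are obtained by changing $v$ into $-v$. Inequality \eqref{eq:loc} still holds, because $U(z_t)\le U^-(z)-t+y\le U(x_1)-t+2y$ on $Z$.
\end{proof}

For $\mu\ge2c_*$ we have $(\lambda_\mu-1)^+\le R_{c_*}/(\mu-c_*)\le2(L+c_*)/\mu$. So Lemma~\ref{lem:cones}, with $\Ec\equiv\mu$, yields
\begin{equation}\label{eq:global}
|U_\mu(x)-U_\mu(z)|\le|x-z|+C(\mathcal F/\mu)^{1/(N+1)}\qquad(x,z\in B_8).
\end{equation}

\begin{lemma}\label{lem:L1}
There is $C_0=C_0(N,\mathcal F,c_*)$ such that $\int_{B_6}Q\le C_0$.
\end{lemma}
\begin{proof}
Let $\mu_j=2^j\mu_0$, and let $\rho_j$ be the last term of \eqref{eq:global} for $\mu=\mu_j$. We take $\mu_0\ge2c_*+\mathcal F$ so large that $\sum\rho_j\le1/10$. Set
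\[a_0=7,\quad a_{j+1}=a_j+5\rho_j,\quad\phi_j=(a_j+2U_{\mu_j}-|x|)^+,\quad A_j=\{\phi_j>0\}.\]
Then $B_6\subset A_j\Subset B_8$, and $A_j+B_{\rho_j}\subset A_{j+1}$ by \eqref{eq:global}. On $A_j\cap\{E>\mu_j\}$ we have $\partial_\nu\phi_j\ge1$. Let $Y_j=\mu_j+\int_{A_j}(E-\mu_j)^+$, so that $m_{\mu_j}(A_{j+1})\le CY_{j+1}$. We test \eqref{eq:div} with $\phi_j$, and then use the Cauchy--Schwarz inequality and \eqref{eq:cacc}:
\[Y_j\le\mu_j+C\int_{A_j\cap\{E>\mu_j\}}(L+\mu_j)(|H|+1)\le C\mu_j^{1/2}\rho_j^{-1}Y_{j+1}^{1/2}\le C'2^jY_{j+1}^{1/2},\]
with $C'=C'(N,\mathcal F,c_*)$. Since $E$ is bounded on $B_8$, we have $Y_j^{2^{-j}}\to1$. Iteration gives $Y_0\le4C'^2$, and the claim follows from $Q=L+E$.
\end{proof}

From now on we assume the hypotheses of Proposition~\ref{prop:apriori}, with this $C_0$. Dividing $L$ and $g$ by $c_0$, we may suppose that
\begin{equation}\label{eq:norm}c_0=1,\qquad\int_{B_6}Q\le\mathfrak m\le1,\qquad\ell^{-1/3}+\log(1/\mathfrak m)\ge C_1\omega^4.\end{equation}

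\begin{lemma}\label{lem:local}
If $1\le c\le4$, $x,z\in B_3$ and $0<\rho\le1$, then
\[|U_c(x)-U_c(z)|\le|x-z|+C\rho^{-2}\,m_c\big([x,z]+B_\rho\big)^{1/(N+1)^2}.\]
\end{lemma}
\begin{proof}
Let $\eta>m_c([x,z]+B_\rho)$; we may assume that $\mu=\eta^{-1/(N+1)}\ge4$. Let $\rho'=\rho/10$, and suppose that $x_1,x_2\in[x,z]$ satisfy
\[|x_1-x_2|\le\rho',\qquad U_c(x_2)-U_c(x_1)=|x_2-x_1|+4y,\qquad0<y\le\rho'.\]
Let $I$ be the set of the $s\in J$ such that $\psi_c(s)$ is within $\rho'$ of $[U_c(x_1),U_c(x_2)]$. Choose $\Ec$ with values in $[c,\mu]$, equal to $c$ on $[v(x_1),v(x_2)]$ and to $\mu$ outside $I$, with $|\Ec'|\le2\mu\psi_c'/\rho'$. Since $\psi_c'\le\pi_c$, Lemma~\ref{lem:cones} applies with $h=2\mu/\rho'$, and the radius of $B^*$ is at most $\rho$. By \eqref{eq:elem} and \eqref{eq:norm},
\[y^{N+1}\le C(\mu/\rho)^N\eta+C/\mu,\qquad\text{whence}\qquad y\le y_0:=C\rho^{-1}\eta^{1/(N+1)^2}.\]
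If $y_0\ge\rho'$ the claim is trivial. Otherwise, by continuity, $|U_c(x_2)-U_c(x_1)|\le|x_2-x_1|+4y_0$ whenever $x_1,x_2\in[x,z]$ and $|x_1-x_2|\le\rho'$. We add at most $C/\rho$ such inequalities.
\end{proof}

\begin{lemma}\label{lem:start}
$m_2(B_4)\le C\,\mathfrak m\exp(-\ell^{-1/3}/C)$.
\end{lemma}
\begin{proof}
Let $\Sigma(s)=\int_{\min J}^s\pi_1$. Then $0\le\Sigma\le\ell$ and, by \eqref{eq:elem}, $\partial_\nu\Sigma(v)\ge Q/E$ on $\{E>1\}$. Let $1\le\mu<\mu+\delta\le2$, and let $f=(E-\mu)^2/E$ on $\{E>\mu\}$ and $f=0$ elsewhere. We have $f\,\partial_\nu\Sigma(v)\ge\delta^2Q/4$ on $\{E>\mu+\delta\}$, and $|\dv(f\nu)|\le2Q(|H|+1)$ on $\{E>\mu\}$. Integrating by parts with a cut-off function and using \eqref{eq:cacc}, we get
\[m_{\mu+\delta}(B_a)\le C\ell\delta^{-3}m_\mu(B_{a+\delta})\qquad(a+\delta\le5).\]
We iterate $k=\lfloor(eC\ell)^{-1/3}\rfloor$ times with $\delta=1/k$; if $k=0$ there is nothing to prove.
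\end{proof}

\subsection{The estimate along the rays}
We introduce the parameters of the iteration. Let $\alpha=a_N/\omega$, where $0<a_N\le1/2$ is a dimensional constant fixed in the proof of Lemma~\ref{lem:step}. Given $\eps>0$ we set
\[n=\log\frac1\eps,\qquad\delta=n^{-2},\qquad\beta^{N+5}=\eps^{2\alpha/5},\qquad\sigma=\beta^{1/(100K)}.\]
Here $K\le C\omega$ is an integer, independent of $\eps$, so large that
\begin{equation}\label{eq:K}\beta^{(K-N)/(N+1)^2-2}\le\eps^{12}.\end{equation}
We always assume that $n\ge C_2\omega^4$, with $C_2=C_2(N)$ large. Since $\log(1/\sigma)\ge n/(C\omega^2)$, this guarantees
\begin{equation}\label{eq:param}K\le n,\qquad n^{6K+6}\le1/\sigma,\qquad\eps^{1/20}\le\beta\le\sigma^{100}.\end{equation}

Let $V:\R^N\to[-1/10,0]$ be $1$-Lipschitz. We define
\[\dd(x,z)=|x-z|^2-(V(x)-V(z))^2\ge0,\qquad\Cc(x)=\{z:\,\dd(x,z)\le\sqrt\beta\}.\]
Thus $\dd(x,z)=0$ exactly when $x$ and $z$ lie on a \emph{ray}, that is, a segment along which $V$ has slope one. If $\dd(x,z)\le1/2$ then $|x-z|<1$, and $\dd(x,\cdot)$ is $C$-Lipschitz on $B(x,5)$. Finally let
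\[\q_\mu(x)=m_\mu(B(x,\beta)).\]

\begin{lemma}\label{lem:step}
Let $2\le c\le\mu\le3$, and suppose that $\gamma\le\eps$ and $|U_c-V|\le\eps$ on an open set $O\subset B_2$. Let the point $x$ and the set $A\subset O$ satisfy one of the following:
\begin{enumerate}
\item $A=\Cc(x)$;
\item $A=\Cc(x)\cap\overline B(x,3n^5\tau)$ with $\tau\ge\beta^{1/4}$, and either $V>V(x)-\tau$ on $\Cc(x)$ or $V<V(x)+\tau$ on $\Cc(x)$.
\end{enumerate}
Then $\q_{\mu+\delta}(x)\le\beta\max_A\q_\mu$.
\end{lemma}
\begin{proof}
In Case 2 we may suppose that $V>V(x)-\tau$ on $\Cc(x)$; the other situation is symmetric under the change of $v$ into $-v$.

\emph{i) The weight.} Let $h=0$ in Case 1, and $h=1/(n^3\tau)\le\eps^{-1/5}$ in Case 2. Set
\[\mathcal B=\{q\in\overline B(x,2):\,\dd(x,q)\ge\sqrt\beta/4\},\qquad\Phi(z,t)=\min_{q\in\mathcal B}\big(|z-q|^2-(t-V(q))^2\big).\]
The function $\Phi$ is nonnegative on the graph of $V$. It is concave in every direction $(e,1)$ with $|e|=1$, as a minimum of functions that are affine in that direction. Let $\widehat\Phi$ and $\widehat V$ be the mollifications of $\Phi$ and $V$ at scale $\zeta=\sqrt\eps$, and set
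\[\phi(z)=\widehat\Phi(z,\widehat V(z))+\eps^{1/5},\qquad\chi_1=\phi^\alpha\exp\big(-h(\widehat V-V(x))/N\big).\]
On $B(x,1)$ we have $|\phi-\Phi(\cdot,V)-\eps^{1/5}|\le C\zeta$, $|\nabla\phi|\le C$ and $|D^2\phi|\le C/\zeta$.

Let $\chi_0$ be a cut-off function equal to $1$ on $\{\dd(x,\cdot)\le\sqrt\beta/4\}$ and supported in $\{\dd(x,\cdot)\le\sqrt\beta/2\}$. In Case 2 we multiply it by a second one, equal to $1$ on $B(x,2n^5\tau)$ and supported in $B(x,\frac52n^5\tau)$. We can arrange that $|D^i\chi_0|\le C\beta^{-i}$ for $i=1,2$. Note that $\supp\chi_0+B_\beta\subset A$. The weight is $\chi=\chi_0\chi_1$. We claim that
\begin{gather}
\chi^2\ge\beta/C\ \text{ on }B(x,\beta),\qquad\chi_1^2\le C\eps^{2\alpha/5}\ \text{ on }\{\nabla\chi_0\ne0\},\label{eq:weight}\\
\chi\le C,\qquad h^2\chi^2+|\nabla\chi|^2+\chi|D^2\chi|\le C\eps^{-7/10}.\label{eq:weight2}
\end{gather}
Indeed, $\phi\ge\beta$ on $B(x,\beta)$ and $\phi\le2\eps^{1/5}$ on $\mathcal B\cap B(x,1)$. The exponential factor is at most $C$ on $\supp\chi_0$ and at least $1/2$ on $B(x,\beta)$. At a point $z\in\supp\chi_0$ where the second cut-off varies, $\dd(x,z)\le\tau^2$ and $|z-x|\ge2n^5\tau$. This forces $\widehat V(z)-V(x)\ge n^5\tau$, so the exponential factor is at most $e^{-n^2/N}\le\eps$. The derivative bounds follow from $\phi\ge\eps^{1/5}/2$.

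\emph{ii) The level and the remainder.} Let $\Ec$ solve $\Ec'=h\pi_{\Ec}$, with value $\mu$ at the minimum of $v$ on $\supp\chi_0$. By \eqref{eq:omega}, $(\log\Ec)'\le h\pi_c/c\le h\omega\psi_c'$. In Case 2 we have $U_c\ge V(x)-2\tau$ on $\supp\chi_0$ and $U_c\le V(x)+2\tau$ on $B(x,\beta)$. So, in both cases,
\begin{equation}\label{eq:level}\Ec(v)\le\mu\,e^{4\omega/n^3}\le\mu+\delta/2\qquad\text{on }B(x,\beta).\end{equation}
We use the notation of Lemma~\ref{lem:fund} for these $h,\chi,\Ec$. By \eqref{eq:R}, $R\le R_\mu\le(E-\mu)^+\partial_\nu(U_c-V)$ a.e. We integrate by parts with a cut-off at scale $\beta$, and use $|U_c-V|\le\eps$, \eqref{eq:div} and \eqref{eq:cacc}. This gives $\int_{\supp\chi_0}R\le C\eps\beta^{-1}m_\mu(A)$. Together with \eqref{eq:weight2} and $\gamma\le\eps$,
\begin{equation}\label{eq:rem}\mathcal R\le C\eps^{1/5}m_\mu(A).\end{equation}

\emph{iii) The gradient lines are almost rays.} Let $z(l)$, $0<l<l_1$, be a maximal integral curve of $\nu$ in the open set $D_0=D\cap\{\chi_0>0\}$. A prime denotes $d/dl$. We also use the parameter $t=U_c(z(l))$, for which $dt=\lambda_c\,dl\ge dl$ and whose range has length at most $1/10$. Let $\mathfrak t$ be the distance of $t$ from the nearer end of its range. Since
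\[l_1\le\int\lambda_c\,dl\le V(z(l_1))-V(z(0))+2\eps\le|z(l_1)-z(0)|+2\eps\le l_1+2\eps,\]
there is a unit vector $e$ such that
\begin{equation}\label{eq:straight}
\int(\lambda_c-1)\,dl\le2\eps,\qquad\int|\nu-e|^2dl\le4\eps,\qquad\int(1-\partial_\nu\widehat V)\,dl\le4\zeta.
\end{equation}
So the curve $X(l)=(z(l),\widehat V(z(l)))$ satisfies $X'=(e,1)+Y$, with $\int(|Y|+|Y|^2)\,dl\le C\zeta$.

Fix $l$. For $|\xi|\le\min\{l,l_1-l\}+\zeta$, and in particular for $|\xi|\le\mathfrak t$, the point $X(l)+\xi(e,1)$ is within $C\zeta$ of the graph of $V$. Hence $\widehat\Phi+\eps^{1/5}$ is positive and concave on this segment, and its derivative at $\xi=0$ is at most $\phi/\mathfrak t$ in absolute value. Now
\[b=\chi_1\partial_\nu\chi_0+\chi b_1,\qquad b_1=\alpha\,\frac{\partial_\nu\phi}\phi+\frac hN(1-\partial_\nu\widehat V),\]
and we have shown that
\begin{equation}\label{eq:b1}|b_1|\le\alpha/\mathfrak t+b_2,\qquad b_2=C\eps^{-1/5}|Y|,\qquad\int b_2^2\,dl\le C\eps^{1/10}.\end{equation}

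\emph{iv) A Hardy inequality.} The function $v$ is strictly increasing along the curves of Step \emph{iii)}, so its rational level sets provide transversal sections for all of them. By Liouville's formula, on $D_0$ we can write $dx=\mathcal J\,dl\,d\varsigma$, where $\varsigma$ is a measure on the set of curves and $\mathcal J'=H\mathcal J$. On each curve let
\[w=\chi\,G\sqrt{\mathcal J/E},\qquad\mathcal W=\int\Big(\frac{dw}{dt}\Big)^2dt=\int\frac{w'^2}{\lambda_c}\,dl.\]
Since $w$ vanishes at both ends,
\begin{equation}\label{eq:hardy}\sup w^2\le\mathcal W,\qquad\int w^2\,\mathfrak t^{-2}\,dt\le4\mathcal W.\end{equation}
We differentiate $w$ using $\chi'=b-h\chi/N$, \eqref{eq:DBR} and \eqref{eq:Gnu}. As $G\le E\le Q$ and $R\le Q$, we find
\[|w'|\le C\sqrt{Q/E}\;f+C\,(Q/E)\,hw,\]
where
\[f^2=\mathcal J\big(\chi^2Q(H+h)^2+\chi^2Rh^2+\gamma^2\chi^2Q+b^2G^2/E\big).\]
By \eqref{eq:elem} and \eqref{eq:omega}, $Q/E\le\omega\lambda_c$. Therefore
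\[\mathcal W\le C\omega\int f^2\,dl+C\omega^2h^2\int w^2\,dt.\]
By \eqref{eq:straight} and \eqref{eq:hardy}, $\int w^2dt\le\int\chi^2G\mathcal J\,dl+2\eps\mathcal W$. The last term can be absorbed, because $\omega^2h^2\eps$ is small. We now integrate in $\varsigma$ and apply Lemma~\ref{lem:fund}:
\[\int\mathcal W\,d\varsigma\le C\omega^2\Big(\int_D\chi_1^2|\nabla\chi_0|^2Q+\iint w^2b_1^2\,dl\,d\varsigma+\mathcal R\Big).\]
The right-hand side is finite. By \eqref{eq:b1} and \eqref{eq:hardy}, $\int w^2b_1^2\,dl\le(8\alpha^2+C\eps^{1/10})\mathcal W$. The constants so far do not depend on $a_N$; we fix $a_N$ so small that this term is absorbed as well. From \eqref{eq:weight} and \eqref{eq:rem} we conclude that
\[\int_D\chi^2\lambda_c\frac{G^2}E\,dx=\iint w^2\,dt\,d\varsigma\le\int\mathcal W\,d\varsigma\le C\omega^2\beta^{-2}\eps^{2\alpha/5}m_\mu(A).\]

\emph{v) Conclusion.} On $B(x,\beta)\cap\{E>\mu+\delta\}$ we have $G\ge\delta E/8$ by \eqref{eq:level}, so $\chi^2\lambda_cG^2/E\ge\beta\delta^2Q/(C\omega)$. A covering argument gives $m_\mu(A)\le C\beta^{-N}\max_A\q_\mu$. Since $\eps^{2\alpha/5}=\beta^{N+5}$, we obtain $\q_{\mu+\delta}(x)\le C\omega^3n^4\beta^2\max_A\q_\mu$. Finally $C\omega^3n^4\beta\le1$ by \eqref{eq:param}.
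\end{proof}

The next lemma is a quantitative form of the fact that a ray cannot branch at an interior point. We say that $z$ is \textbf{$(\tau,\eta)$-inner} if there are points $z^\pm$ with $\pm(V(z^\pm)-V(z))\ge\tau$ and $\dd(z,z^\pm)\le\eta$.

\begin{lemma}\label{lem:branch}
If $z$ is $(\tau,\eta)$-inner and $\tau\le1$, then for all $x_1,x_2$
\[\dd(x_1,x_2)\le3\tau^{-2}\big(\dd(x_1,z)+\dd(x_2,z)+\eta\big).\]
\end{lemma}
\begin{proof}
On $\R^{N+1}$ consider the form $\langle(x,t),(x',t')\rangle=x\cdot x'-tt'$. Let $X_i=(x_i-z,V(x_i)-V(z))$ and $d_i=\langle X_i,X_i\rangle=\dd(x_i,z)$. We can choose $x_3\in\{z^+,z^-\}$ and $0\le\theta\le1/\tau$ so that the last component of $X=X_1+X_2+\theta X_3$ vanishes. Since $\dd(x_i,x_3)\ge0$, we have $2\langle X_i,X_3\rangle\le d_i+\eta$ for $i=1,2$. Hence
\[0\le\langle X,X\rangle\le d_1+d_2+\theta^2\eta+2\langle X_1,X_2\rangle+\theta(d_1+d_2+2\eta).\]
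The claim follows from $\dd(x_1,x_2)=d_1+d_2-2\langle X_1,X_2\rangle$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:apriori}}\label{sec:iter}
Fix $x_0\in B_1$. We call the pair $(c,\eps)$ \emph{admissible} if there is a $1$-Lipschitz $V:\R^N\to[-1/10,0]$ such that
\[|U_c-V|\le\eps\qquad\text{on }O=\{\dd(x_0,\cdot)<\sigma\}.\]
In Steps \emph{i)} and \emph{ii)} we suppose that $(c,\eps)$ is admissible, that $\gamma\le\eps$, and that $2\le c<c':=c+1/n\le3$.

\medskip
\emph{i) If $\dd(x_0,z_0)\le\sigma^9$, then $\q_{c'}(z_0)\le\beta^K$.}

For $0\le i\le K$ let
\[\tau_i=n^{6i}\sigma^3,\qquad\Xi=9\sigma^{-6},\qquad\eta_i=\Xi^{K-i}\sqrt\beta.\]
By \eqref{eq:param}, $\beta^{1/4}\le\tau_i\le\sigma^2$, $\Xi\le\sigma^{-7}$ and $\Xi^K\eta_0\le\sigma^9$. We construct points $z_1,\dots,z_K$ such that
\begin{equation}\label{eq:chain}\q_{c+(K-i)\delta}(z_i)\le\beta\,\q_{c+(K-i-1)\delta}(z_{i+1}).\end{equation}
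Call $z_i$ \emph{inner} if it is $(\tau_i,\eta_i)$-inner. If $z_i$ is inner we apply Case 1 of Lemma~\ref{lem:step} at $z_i$. Otherwise we apply Case 2 with $\tau=\tau_i$; its one-sided condition holds because $\eta_i\ge\sqrt\beta$. Let $A_i$ be the corresponding set, and let $z_{i+1}\in A_i$ attain the maximum. It remains to check, inductively, that $A_i\subset O$.

First, if $z_i$ is not inner, neither is $z_{i+1}$. Otherwise let $z^\pm$ be the two points associated with $z_{i+1}$. Lemma~\ref{lem:branch} gives $\dd(z_i,z^\pm)\le\Xi\eta_{i+1}=\eta_i$, while
\[\pm(V(z^\pm)-V(z_i))\ge\tau_{i+1}-3n^5\tau_i\ge\tau_i,\]
so $z_i$ would be inner. Thus the inner points of the chain come first.

Suppose that $z_0,\dots,z_i$ are inner. Applying Lemma~\ref{lem:branch} successively at these points, we get $\dd(z_0,\cdot)\le\Xi^{i+1}\eta_0\le\sigma^9$ on $A_i$. One more application, at $z_0$, gives $\dd(x_0,\cdot)\le\Xi\sigma^9\le\sigma^2$ on $A_i$.

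In particular the first point $z_k$ that is not inner, if there is one, satisfies $\dd(x_0,z_k)\le\sigma^2$. For $i\ge k$ the set $A_i$ lies within distance $\sum_{j<K}3n^5\tau_j\le\sigma^2$ of $z_k$. So $\dd(x_0,\cdot)\le C\sigma^2<\sigma$ on $A_i$.

This proves \eqref{eq:chain}. The claim follows, since $K\delta\le1/n$ and $\q_c\le1$.

\medskip
\emph{ii) The pair $(c',\eps^{12})$ is admissible.}

By Step \emph{i)}, $m_{c'}(\{\dd(x_0,\cdot)\le\sigma^9\})\le C\beta^{K-N}$. Let $O_1=\{\dd(x_0,\cdot)\le\sigma^{11}\}$, and suppose that $x,z\in O_1$ and $|U_{c'}(x)-U_{c'}(z)|>|x-z|$. Then $|V(x)-V(z)|\ge|x-z|-2\eps$, so on $[x,z]$ the function $V$ is within $2\eps$ of its affine interpolant. If $V$ is replaced on $[x,z]$ by this interpolant, $\dd(x_0,\cdot)$ becomes convex there, because $\dd(x,z)\ge0$. Hence $\dd(x_0,\cdot)\le\sigma^{11}+C\eps$ on $[x,z]$, and $\dd(x_0,\cdot)\le\sigma^9$ on $[x,z]+B_{\sigma^{10}}$. Lemma~\ref{lem:local} and \eqref{eq:K} now show that
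\[|U_{c'}(x)-U_{c'}(z)|\le|x-z|+\eps^{12}\qquad\text{for all }x,z\in O_1.\]
Let
\[V'(x)=\min\Big\{0,\ \min_{z\in O_1}\big(U_{c'}(z)+|x-z|\big)\Big\},\]
and let $\dd'$ be the function associated with $V'$. Then $|U_{c'}-V'|\le\eps^{12}$ on $O_1$. It suffices to prove that $\{\dd'(x_0,\cdot)<\sigma^{12}\}\subset O_1$.

Suppose that $\dd'(x_0,z)<\sigma^{12}$ and $z\notin O_1$. There is $z'\in[x_0,z]$ with $\dd(x_0,z')=\sigma^{11}$. The function $|x-x_0|-|V'(x)-V'(x_0)|$ is nondecreasing along $[x_0,z]$, whence $\dd'(x_0,z')\le2\dd'(x_0,z)<2\sigma^{12}$. On the other hand $|V'(z')-V'(x_0)|\le|V(z')-V(x_0)|+4\eps$, so $\dd'(x_0,z')\ge\sigma^{11}-C\eps$. This is a contradiction.

\medskip
\emph{iii) Iteration.}

Let $\eps_j=\exp(-12^jC_2\omega^4)$, and take $C_1\ge C_2$ large. By \eqref{eq:norm} and Lemmas~\ref{lem:local} and \ref{lem:start}, $|U_2(x)-U_2(z)|\le|x-z|+\eps_0$ on $\overline B_2$. Extending from $\overline B_2$ as in Step \emph{ii)}, we see that $(2,\eps_0)$ is admissible.

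We apply Step \emph{ii)} repeatedly. The levels stay below $3$, because $\sum_j1/\log(1/\eps_j)\le1$. Let $j$ be the last index such that $\gamma\le\eps_j$, and let $\beta$ correspond to $\eps_j$. Step \emph{i)} gives $\q_3(x_0)\le\beta^K$. Since $x_0\in B_1$ is arbitrary,
\[m_3(B_1)\le C\beta^{K-N}\le\eps_j\le\gamma^{1/12}.\]
This proves Proposition~\ref{prop:apriori}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:approx}
We return to the assumptions of \S~\ref{sec:basic}. A dilation multiplies $\ell$ by a constant and leaves $\kappa$ unchanged. So we may suppose that $B(x_*,\rho)=B_{10}=:B$ and $\ell_\infty<1/20$; we may also suppose that $M\ge1$. Energies are computed on $B$.

For $s\notin\Sc$ we set $\Lambda(s,\cdot)=\Lambda(\min\Sc,\cdot)$ and $W(s)=M$. Truncation to $\Sc$ does not increase the energy, so $u$ minimizes $F$ in the whole of $u+W_0^{1,1}(B)$.

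\medskip
\emph{i) Approximation of $W$.} Fix $0<t<1$. We apply the Vitali--Carath\'eodory theorem to the image under $u$ of the Lebesgue measure on $B$. It yields a lower semicontinuous $\widetilde W$ with
\[W\le\widetilde W\le M,\qquad\int_B\widetilde W(u)\le\int_BW(u)+t^2.\]
The functions $W_j(s)=\inf_{s'}(\widetilde W(s')+j|s-s'|)$ increase to $\widetilde W$.

\medskip
\emph{ii) Approximation of $\Lambda$.} Let $\p_j$ be a mollification of $\min\{\p,j\}$ in the variable $s$, at a scale less than $1/j$, and let
\[\Lambda_j(s,r)=\sup_{c>0}\,(\p_j(s,c)r-c).\]
Since $\p_j(s,\cdot)$ is concave and nondecreasing, $\p_j(s,c)=\inf_r(\Lambda_j(s,r)+c)/r$. The function $\Lambda_j$ is $j$-Lipschitz in $r$, vanishes at $r=0$, and satisfies $|\Lambda_j(s,r)-\Lambda_j(s',r)|\le C_j|s-s'|r$.

Moreover $\Lambda_j$ is at most the mollification in $s$ of $\sup_c(\min\{\p,j\}r-c)$, a function which is $j$-Lipschitz in $r$ and bounded by $\min\{\Lambda,jr\}$. Recall that $\nabla u=0$ a.e. on the preimage of a null set. So, by dominated convergence, we can choose the scale in such a way that
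\[\int_B\Lambda_j(u,|\nabla u|)\le\int_B\Lambda(u,|\nabla u|)+1/j.\]
The functional associated with $\Lambda_j+W_j$ is continuous on $W^{1,1}(B)$. We choose $u_j\in C^\infty(\overline B;\Sc)$ within $1/j$ of $u$, both in $W^{1,1}(B)$ and in the value of this functional.

\medskip
\emph{iii) Smooth problems.} We mollify $\Lambda_j(s,|\xi|)+W_j(s)$ in $(s,\xi)$ with a radial kernel at scale $\eps'$, and add $\eps''|\xi|^2$. This gives a Lagrangian $L_j(s,|\xi|)$ as in \S~\ref{sec:smooth}, with functional $F_j$ and functions $\pi^j_\mu$, $r^j_\mu$. Choosing first $\eps''$ and then $\eps'$ small, we obtain
\begin{gather}
L_j\ge\Lambda_j+W_j-1/j,\qquad F_j(u_j)\le F(u)+t^2+3/j,\label{eq:Lj}\\
|\pi^j_\mu(s)-\p_j(s,\mu+W_j(s))|\le1/j\qquad(s\in\R,\ 1\le\mu\le j).\label{eq:pij}
\end{gather}
Outside $J_j=\Sc+[-(M+2)/j,(M+2)/j]$ the function $L_j$ does not depend on $s$. By the direct method and truncation, $F_j(v)+t\int_B(v-u_j)^2$ has a minimizer $v_j\in u_j+W^{1,2}_0(B)$ with values in $J_j$. The integrand is smooth and uniformly convex in $\xi$, and it satisfies the natural quadratic growth conditions. Hence $v_j$ is smooth in $B$ \cite[Chapters 4 and 5]{LU}. It solves the equation of \S~\ref{sec:smooth} with $g=2t(v_j-u_j)$.

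\medskip
\emph{iv) Convergence.} For every $k$ there is $c_k$ such that $\Lambda_j\ge kr-c_k$ for all $j\ge k$. So the gradients of the $v_j$ are equi-integrable. A subsequence converges weakly in $W^{1,1}(B)$, and a.e., to some $v^t\in u+W^{1,1}_0(B)$. We claim that
\begin{equation}\label{eq:lsc}\int_B\Lambda(v^t,|\nabla v^t|)\le\liminf_j\int_B\Lambda_j(v_j,|\nabla v_j|).\end{equation}
The argument is that of \cite{DGBDM}. For fixed $c$, the primitives of $\p_j(\cdot,c)$ converge locally uniformly to that of $\p(\cdot,c)$. By the chain rule and the lower semicontinuity of the total variation,
\[\int_A\big(\p(v^t,c)|\nabla v^t|-c\big)\le\liminf_j\int_A\Lambda_j(v_j,|\nabla v_j|)\]
for every open $A\subset B$. We sum over finite families of disjoint open sets, with different values of $c$, and take the supremum. By \eqref{eq:dual} this gives \eqref{eq:lsc}.

Also $\liminf\int_BW_j(v_j)\ge\int_B\widetilde W(v^t)$. So \eqref{eq:Lj} yields $F(v^t)+t\|v^t-u\|_2^2\le F(u)+t^2$. By the minimality of $u$,
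\begin{equation}\label{eq:vt}\|v^t-u\|_2^2\le t.\end{equation}

\medskip
\emph{v) Application of the a priori estimate.} Fix $c_*\ge M$ such that $\ell(2c_*)<1/20$ and $\inf_s\p(s,c_*)\ge2$. By \eqref{eq:Lj} and \eqref{eq:pij}, the functions $v_j$ satisfy \eqref{eq:data} for large $j$, with
\[\mathcal F=F(u)+2+c_*|B|,\qquad\gamma=2(|\Sc|+1)\,t.\]
Let $C_0$, $C_1$ be given by Proposition~\ref{prop:apriori}. By (G) there is $c\ge8\max\{c_*,C_0\}$, independent of $t$ and $j$, such that \eqref{eq:small} holds for
\[c_0=c/8,\qquad\omega=16/\kappa(c),\qquad\ell=9\,\ell(c).\]
Let $\theta_j(s)=(\p_j(s,2c)-\p_j(s,c))/c$. For large $j$ we have $\theta_j\ge\kappa(c)\p_j(\cdot,c)/c$, since this inequality is preserved by mollification. We use the concavity of $\mu\mapsto\pi^j_\mu$ and \eqref{eq:pij} at the levels $c-W_j(s)$ and $2c-W_j(s)$. For $\mu\le c/2$ this gives
\begin{equation}\label{eq:theta}1/r^j_\mu\ge\theta_j-2/j,\qquad\pi^j_\mu\le\p_j(\cdot,c)+1/j.\end{equation}
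Hence \eqref{eq:omega} holds for large $j$. If $t$ is small, Proposition~\ref{prop:apriori}, \eqref{eq:elem} and \eqref{eq:theta} give
\[\limsup_j\int_{B_1}\big(\theta_j(v_j)|\nabla v_j|-1\big)^+\le\gamma^{1/12}.\]
Let $\theta(s)=(\p(s,2c)-\p(s,c))/c$. The primitives of the $\theta_j$ converge locally uniformly to that of $\theta$, and $w\mapsto\int_{B_1}(|\nabla w|-1)^+$ is lower semicontinuous on $W^{1,1}(B_1)$ for the $L^1$ convergence. We let $j\to+\infty$ and then, using \eqref{eq:vt}, $t\to0$. We obtain $\theta(u)|\nabla u|\le1$ a.e. in $B_1$.

Finally $\p(s,c)\le\p(s,2c)-c/\overline r(s,2c)$, that is, $\theta(s)\ge1/\overline r(s,2c)$. This proves \eqref{eq:main}, with $2c$ in place of $c$.\hfill$\square$

\begin{proof}[Proof of Claim 2 of Corollary~\ref{cor:real}]
Let $(u_k)_k$ be a minimizing sequence. As in Step \emph{i)}, choose lower semicontinuous functions $\widetilde W_k$ with $W\le\widetilde W_k\le M$ and $\int_\Omega\widetilde W_k(u_k)\le\int_\Omega W(u_k)+1/k$. By the argument of Step \emph{iv)}, the functional with Lagrangian $\Lambda+\widetilde W_k$ is weakly lower semicontinuous, so it has a minimizer $w_k$ in the given class. Then $F(w_k)\le F(u_k)+1/k$. Condition (G) involves only $\Lambda$, so Theorem~\ref{thm:main} applies to $w_k$, with constants independent of $k$.
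\end{proof}

\section{Examples}
\begin{example}[Real valued Lagrangians]
Let $p,\Psi,W$ be real valued Borel functions on $\Sc$, with $\inf p>1$, $0<\inf\Psi\le\sup\Psi<+\infty$, and $W\ge0$ bounded. Let $A\subset\Sc$ be a Borel set. Corollary~\ref{cor:real} applies to
\[r^{p(s)}+W(s),\qquad r^2+\mathbf 1_A(s)\exp(\exp r),\qquad\Psi(s)\varphi(r)+W(s).\]
For the first two we use Proposition~\ref{prop:G}~a); the first need not even be bounded on bounded sets. For the third we use Proposition~\ref{prop:G}~c). Here $\varphi\ge0$ is any finite, convex, nondecreasing, superlinear function. It may be piecewise affine, and it may alternate between almost linear and arbitrarily fast growth.
\end{example}

\begin{example}[The minimal time cannot be ignored]\label{ex:alberti}
We adapt Alberti's example from \cite{M2}. Let $\Sc=[-1,1]$ and
\[L(s,r)=\begin{cases}r^2&\text{if }3r\sqrt{|s|}\le2,\\+\infty&\text{otherwise.}\end{cases}\]
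The Basic Assumptions hold, (G) holds by Proposition~\ref{prop:G}~a), and $\ell_\infty=2$. Let $\Omega=\{|x_1|<1\}$, $y(t)={\rm sgn}(t)|t|^{2/3}$ and $u(x)=y(x_1)$. The energy of $u$ is locally finite.

If $w$ is a competitor with finite energy on a ball $B\Subset\Omega$, then $y^{-1}(w)$ is $1$-Lipschitz and equals $x_1$ on $\partial B$. This forces $w=u$. So $u$ is a local minimizer, and its gradient is unbounded near $\{x_1=0\}$, at distance $\ell_\infty/2$ from $\partial\Omega$. Thus the number $200$ in Theorem~\ref{thm:main} cannot be replaced by any number less than $1/2$.
\end{example}

\section{Further developments and questions}
\begin{enumerate}
\item Condition (G) is used only to obtain \eqref{eq:omega}--\eqref{eq:small}, that is, to make the initial smallness prevail over the Hardy constant $\omega$. Does Theorem~\ref{thm:main} hold under the Basic Assumptions alone?
\item The results of \cite{M2} cover non autonomous Lagrangians that satisfy a Lipschitz condition (S) in the independent variable. Is there a counterpart of Theorem~\ref{thm:main} under that condition?
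\item Is $1/2$, the value suggested by Example~\ref{ex:alberti}, the optimal constant in the restriction on $\rho$?
\end{enumerate}

\end{document}
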